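# Noise-Adjusted Staleness: Near-Minimax Convex Federated Learning with Stochastic Gradients for Every Delivery Pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), scheduling and transmission failures leave the server with an irregular pattern of noisy gradients. For smooth convex local losses and gradient noise of bounded variance, we determine the minimax error of every fixed delivery pattern, up to logarithmic factors. The answer is an average square of staleness, where staleness is adjusted for noise and measured on a clock that follows the progress of learning. The upper bound is attained by an accelerated form of gradient recycling that refreshes only a fraction of a cached gradient at each delivery. It needs the target accuracy and the problem constants, but no knowledge of future deliveries and no bound on data heterogeneity. The lower bound holds in high dimension for all randomized algorithms with bounded queries, even if they know the pattern in advance. The minimax error can be polynomially larger than the sum of its noise-free value and the usual statistical term. We also obtain a convex program for near-optimal resource block allocation over long horizons, when each realized pattern is judged by its worst-case losses.**

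***Index Terms*—Device scheduling, federated learning, gradient recycling, minimax error, unreliable transmission**

## I. Introduction

A wireless FL server hears from only a few devices in each round, because resource blocks (RBs) are scarce and uploads fail. Chen, Yi, Liu and Nallanathan [1] proposed to fill the gaps with the latest gradient received from each absent device. They bounded the loss of this scheme, FL with gradient recycling (FL-GR), through the average square of the gradients' staleness (AS-GS), and scheduled devices to minimize that quantity. An upper bound for one algorithm leaves the underlying design question open: *how much can any algorithm learn from the gradients that the network delivers?*

### A. Related Works

Gradient recycling goes back to the incremental aggregated gradient and stochastic average gradient methods [2], [3]. In FL, it has been analyzed under arbitrary unavailability [4] and unequal participation probabilities [5]. A recent unified analysis uses the maximum delay [6]. These guarantees are not accelerated.

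Accelerated stochastic approximation is optimal for a single oracle [7]. Random gradient extrapolation [8] extends it to different local losses, under independent uniform participation. Acceleration with arbitrary delays is known when all workers share one objective [9]. Gradient sliding [10] queries two functions at different frequencies. The multi-timescale primal-dual method of [11] updates many blocks with known periods, and its bounds depend on averages of the periods and of their squares.

The closest work on general patterns is [12], [13]. It shows that Malenia SGD has optimal or nearly optimal time complexity for heterogeneous non-convex problems, with fixed or time-varying worker speeds. It also gives an accelerated convex variant. Each iteration of these methods waits for every worker. For convex losses, lower bounds for general oracle graphs [14] and the minimax rate of intermittent communication [15] concern a common data distribution.

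### B. Motivations and Contributions

To our knowledge, these results do not determine the minimax error of a general pattern when local losses differ and gradients are noisy. The difficulty is that freshness and accuracy compete. The latest sample of a device is fresh but noisy, while an average of many samples is accurate but stale. The right compromise changes across devices and over time.

For smooth convex losses and noise of bounded variance, the contributions are as follows.

- We define a noise-adjusted staleness and, from its average square, a number $\Psi$ for each pattern of $T$ rounds. In high dimension and with bounded queries, the minimax error lies between $\Omega(\Psi/\log^3T)$ and $O(\Psi\log^2T)$. The constants are absolute.
- We attain the upper bound with FL with partial refresh (FL-PR), which is causal and admits a memory-friendly implementation. Its analysis retains the averaging of noise across devices, although recycled noise is correlated with later models.
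- We show that noise and staleness do not contribute additively. We also show that local steps beat mini-batching by at most logarithmic factors, if the devices delivering in each round carry at most half of the total smoothness.
- For the worst-case error of the realized pattern, we reduce RB allocation over long horizons to a convex program, up to logarithmic factors.

Several tools are borrowed. The model averaging and gradient correction follow [8], [16], and the use of several proximal centers follows [11]. The lower bound uses randomly rotated chains [17], noise that hides the next link [15], [18], and logarithmically many links per time window, as in [13].

### C. Organization and Notations

Section II gives the model and FL-PR. Section III states the upper and lower bounds. Section IV draws the consequences for scheduling, and Section V concludes. Longer proofs are in the Appendix. Norms are Euclidean, and $\Pi$ is the projection onto the ball of radius $R$ centered at the origin.

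## II. System Model and Learning Mechanism

### A. Federated Learning System

A server and $K$ devices minimize $F=\frac1K\sum_{k=1}^KF_k$ over $\mathbb R^d$.

*Assumption 1.* Each $F_k$ is convex and $L_k$-smooth, with $L_k>0$. The function $F$ has a minimizer $\boldsymbol w^*$ with $\|\boldsymbol w^*\|\le R$.

*Assumption 2.* Given the past and the query points, the stochastic gradients are independent and unbiased. That of $F_k$ has variance at most $\sigma_k^2$.

We use the normalized quantities

$$f_k=F_k/K,\qquad \ell_k=L_k/K,\qquad v_k=\sigma_k^2/K^2,\qquad \bar L=\sum\nolimits_k\ell_k .$$

A *sample* of device $k$ is a stochastic gradient of $f_k$, so its variance is at most $v_k$.

### B. Communication Model

In round $t\in\{0,\dots,T-1\}$, let $\mathcal S_t$ be the set of devices that are scheduled and decoded successfully. Each of them delivers one sample, computed at a point chosen by the server at the start of the round. As in [1], the downlink is reliable.

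The *delivery pattern* $(\mathcal S_t)$ is an arbitrary fixed sequence. A random pattern that is independent of the gradient noise is treated by conditioning on it. Let $n_k(s,t)$ be the number of deliveries of device $k$ in rounds $s,\dots,t-1$.

### C. Noise-Adjusted Staleness

Fix a target $\varepsilon>0$, and set

$$\mu=\frac{\varepsilon}{R^2},\qquad \nu_k=\frac{v_k}{\ell_k\varepsilon}=\frac{\sigma_k^2}{KL_k\varepsilon}.$$

The *warm-up time* $t_0$ is the first $t$ at which all $n_k(0,t)\ge1$ and

$$\sum\nolimits_k \frac{v_k}{n_k(0,t)}\le\varepsilon\mu. \tag{1}$$

If there is no such $t$, then $t_0=\infty$.

A *clock* is a sequence $0=y_0\le y_1\le\dots\le y_T\le1$. The *noise-adjusted staleness* of device $k$ is

$$\rho_{k,t}=\min\Big\{y_t,\ \min_{s<t:\ n_k(s,t)\ge1}\Big[y_t-y_s+\frac{\nu_k}{n_k(s,t)}\Big]\Big\}. \tag{2}$$

A look-back window is thus charged for its length and for the noise of its sample mean. Without noise, $\rho_{k,t}$ is the clock time since the last delivery.

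A clock is *$\varepsilon$-admissible* if $y_t=0$ for $t<t_0$ and

$$\frac1K\sum\nolimits_kL_k\,\rho_{k,t}^2\le\mu\qquad\text{for all }t. \tag{3}$$

The left side is the noise-adjusted AS-GS. Define

$$\Psi=\min\big\{\bar LR^2,\ \inf\{\varepsilon:\text{ some }\varepsilon\text{-admissible clock has }y_T=1\}\big\}. \tag{4}$$

The *greedy clock* is zero before $t_0$. For $t\ge t_0$, it takes the largest $y_t\in[y_{t-1},1]$ that satisfies (3). It depends only on rounds before $t$.

**Lemma 1.** *The greedy clock is well defined and dominates every $\varepsilon$-admissible clock. It satisfies (3) with equality whenever $t\ge t_0$ and $y_t<1$. Admissibility is preserved when $\varepsilon$ increases, and $\Psi\ge\bar LR^2/T^2$.*

*Proof.* The choice $y_t=y_{t-1}$ gives $\rho_{k,t}\le\rho_{k,t-1}$, so it is always allowed. Since (2) is continuous in $y_t$, a largest choice exists, and it gives equality if it is below one. Since (2) is nonincreasing in the earlier values $y_s$, domination follows by induction. Increasing $\varepsilon$ increases $\mu$ and does not increase $t_0$ or $\nu_k$. Finally, $\rho_{k,t}\ge y_t-y_{t-1}$, so $y_T\le T\sqrt{\mu/\bar L}$. □

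Hence $\Psi$ can be computed by bisection on $\varepsilon$.

### D. FL with Partial Refresh

Let $0<\varepsilon\le\bar LR^2$, and set

$$N=\Big\lceil\sqrt{\bar L/\mu}\Big\rceil,\quad J=\lfloor\log_2N\rfloor+1,\quad \mathcal H=\{2,4,\dots,2^J\},\quad\gamma=10^5J\mu. \tag{5}$$

FL-PR performs $N$ model updates. Put $\theta_i=i/N$, $A_i=\theta_i^2$ and $a_i=A_i-A_{i-1}$.

The cache of device $k$ is a weighted average $\boldsymbol G_k=\sum_pm_p\tilde{\boldsymbol g}_p$ of its delivered samples. A sample computed at model $\boldsymbol x_i$ has the stamp $\vartheta_p=\theta_i$. When the current index is $i$, the root-mean-square age of the cache is

$$r_k=\Big(\sum\nolimits_pm_p(\theta_i-\vartheta_p)^2\Big)^{1/2}.$$

Initially $i=0$, the caches are empty, and all vectors are zero. Round $t$ proceeds as follows.

- **Step 1 (Global model update):** The server computes the greedy value $y_t$. While $i<\lfloor Ny_t\rfloor$, it increases $i$ by one and executes
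$$\boldsymbol h_i=a_i\sum\nolimits_k\boldsymbol G_k+\boldsymbol C,\qquad \boldsymbol C\leftarrow\boldsymbol 0,\qquad
\boldsymbol z_i=\Pi\Big[\frac{\sum_{H\in\mathcal H}H^{-1}\bar{\boldsymbol z}_H-\boldsymbol h_i/\gamma}{\sum_{H\in\mathcal H}H^{-1}}\Big], \tag{6}$$
$$\bar{\boldsymbol z}_H\leftarrow(1-H^{-1})\bar{\boldsymbol z}_H+H^{-1}\boldsymbol z_i\quad(H\in\mathcal H),\qquad \boldsymbol x_i=\frac{A_{i-1}\boldsymbol x_{i-1}+a_i\boldsymbol z_i}{A_i}.$$
If $i=N$, it stops and outputs $\boldsymbol x_N$.

- **Step 2 (Broadcast and local computation):** The scheduled devices receive $\boldsymbol x_i$ and compute one sample each at that point.

- **Step 3 (Partial refresh):** Suppose device $k$ delivers its $q$-th sample $\tilde{\boldsymbol g}_q$. Its gain is
$$\beta_q=\max\{1/q,\ \min\{1,r_k/\nu_k\}\}, \tag{7}$$
with $\beta_q=1$ if $\nu_k=0$. The correction
$$\beta_q\sum\nolimits_{p<q}m_p(A_i-\vartheta_p^2)(\tilde{\boldsymbol g}_q-\tilde{\boldsymbol g}_p) \tag{8}$$
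is added to $\boldsymbol C$. The old weights are then multiplied by $1-\beta_q$, and the new sample receives weight $\beta_q$.

FL-GR overwrites the cache at each delivery, which corresponds to gain one. Under (7), a recent cache keeps averaging its noise, while an old cache is replaced quickly.

### E. Problem Formulation

Fix any finite $R'\ge R$. Consider all randomized algorithms whose queries and output $\hat{\boldsymbol w}$ have norm at most $R'$. They may know the whole pattern, use unlimited memory, and query different devices at different points. The minimax error of the pattern is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{Assumptions 1, 2}}\ \mathbb E[F(\hat{\boldsymbol w})]-F(\boldsymbol w^*).$$

Our bounds do not depend on $R'$.

## III. Memory-friendly FL-PR and Convergence Analysis

### A. Memory-friendly FL-PR

Individual samples need not be stored. Device $k$ keeps its delivery count, the vector $\boldsymbol G_k$, and

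$$\boldsymbol P_k=\sum\nolimits_pm_p\vartheta_p^2\tilde{\boldsymbol g}_p,\qquad e_1=\sum\nolimits_pm_p\vartheta_p,\qquad e_2=\sum\nolimits_pm_p\vartheta_p^2 .$$

These are moving averages with gain (7). We have $r_k^2=\theta_i^2-2\theta_ie_1+e_2$, and (8) equals $\beta_q[(A_i-e_2)\tilde{\boldsymbol g}_q-A_i\boldsymbol G_k+\boldsymbol P_k]$.

As in [1], the caches can therefore stay on the devices, provided that deliveries are acknowledged. A device then uploads two vectors, namely (8) and the change in $\boldsymbol G_k$. The server stores $J+O(1)$ vectors and the scalar history needed for (2).

### B. Convergence Analysis

Two lemmas prepare the upper bound. The first shows that the gain (7) competes with the best window in (2). Let $r_k(i)$ be the age of cache $k$ when update $i$ is executed.

**Lemma 2.** *For every executed update $i$, $\sum_k\ell_kr_k(i)^2\le9\mu$.*

*Proof.* See Appendix A. □

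The second shows that the centers $\bar{\boldsymbol z}_H$ control oscillations on all time scales. For any sequence with $\boldsymbol z_l=\boldsymbol 0$ for $l\le0$, define

$$c_j=\sum_{H\in\mathcal H}\frac{(1-1/H)^{j-1}}{H^2},\qquad \mathcal D(\boldsymbol z)=\sum_{l=1}^{N+1}\sum_{j\ge1}c_j\|\boldsymbol z_l-\boldsymbol z_{l-j}\|^2,\qquad \operatorname{osc}(i,j)=\sum_{l=i+1}^j\|\boldsymbol z_l-\boldsymbol z_{j+1}\|.$$

**Lemma 3.** *Let $\omega_{i,j}\ge0$ for $0\le i<j\le N$. Suppose that $\sum_{i<l\le j}\omega_{i,j}(l-i)^2\le B$ for every $l$. Then*

$$\sum\nolimits_{i<j}\omega_{i,j}\operatorname{osc}(i,j)^2\le300\,JB\,\mathcal D(\boldsymbol z).$$

*Proof.* See Appendix B. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\bar LR^2$. If the greedy clock has $y_T=1$, then FL-PR stops after at most $T$ rounds, and*

$$\mathbb E[F(\boldsymbol x_N)]-F(\boldsymbol w^*)\le6\cdot10^4J^2\varepsilon .$$

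*Proof.* See Appendix C. □

### C. Lower Bound and Minimax Error

As long as FL-PR has not stopped, no algorithm can be much more accurate than its target.

**Theorem 2.** *Let $0<\varepsilon\le\bar LR^2$, with $J$ as in (5). If the greedy clock has $y_T<1$, then*

$$\mathcal E\ge\frac{\varepsilon}{21000\,J^3}.$$

*Proof.* See Appendix D. □

Together, the two theorems give the main result.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $K,T\ge1$, all $R,L_k>0$, all $\sigma_k\ge0$ and every delivery pattern, the minimax error of Section II-E satisfies*

$$\frac{\Psi}{C\Lambda^3}\le\mathcal E\le C\Lambda^2\Psi,\qquad \Lambda=1+\ln\frac{\bar LR^2}{\Psi}\le1+2\ln T .$$

*Proof.* For the lower bound, apply Theorem 2 with $\varepsilon=\Psi/2$. If $\Psi\ge\bar LR^2/2$, the output $\boldsymbol 0$ has error at most $\Psi$. Otherwise, Lemma 1 allows us to apply Theorem 1 with $\varepsilon=2\Psi$. In both applications $J=O(\Lambda)$. The bound on $\Lambda$ follows from Lemma 1. □

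*Remark 1.* The hard losses depend on the pattern. If the losses are fixed before a random pattern is drawn, Theorem 1 still applies to each realization, but a smaller average error may be possible, as in [8].

## IV. Device Scheduling and Resource Allocation

### A. Regular and Bursty Patterns

For delivery counts $\boldsymbol n=(n_k)$, define

$$X(\boldsymbol n)=R^2\sum\nolimits_k\frac{\ell_k}{n_k^2},\qquad Y(\boldsymbol n)=R\Big(\sum\nolimits_k\frac{v_k}{n_k}\Big)^{1/2},\qquad\Phi=X+Y,$$

with $\Phi=\infty$ if some count is zero. The term $Y$ is the usual statistical error.

**Corollary 1.** *Every pattern with counts $n_k=n_k(0,T)$ has $\Psi\ge\min\{\bar LR^2,\Phi(\boldsymbol n)/4\}$. If each device $k$ delivers at least once in every $\tau_k\le T/2$ consecutive rounds, then*

$$\Psi\le\frac{8R^2}{T^2}\cdot\frac1K\sum\nolimits_kL_k\tau_k^2+\frac{8R}{\sqrt{KT}}\Big(\frac1K\sum\nolimits_k\sigma_k^2\tau_k\Big)^{1/2}. \tag{9}$$

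*Proof.* See Appendix E. □

For evenly spread deliveries, squared staleness thus governs the optimization error, and linear staleness governs the noise. The guarantee of an accelerated method that waits for all devices has $\bar L\max_k\tau_k^2$ in place of $\frac1K\sum_kL_k\tau_k^2$. With equal $L_k$, this can be larger by a factor of order $K$.

For bursty deliveries, the two effects cannot be separated.

**Corollary 2.** *Let $K=2$, $L_k=L$ and $\sigma_k=\sigma$. Suppose that only device 1 delivers for $n\ge1$ rounds, then only device 2 for $n$ rounds, and then both for $n'\ge1$ rounds. If $\sigma=0$, then $\Psi\le LR^2/n'^2$. For every $\sigma$ and $n$,*

$$\Psi\ge\min\{LR^2/32,\ \sigma R/\sqrt{8n'}\}.$$

*Proof.* See Appendix E. □

Take $\sigma=LR$ and $n=n'^4$. Up to logarithms, the noise-free error and $Y$ are both at most of order $LR^2/n'^2$, while the minimax error is at least of order $LR^2/\sqrt{n'}$. Samples lose their value when those of different devices do not interleave.

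### B. Local Steps

FL-GR uses $\lambda$ local stochastic gradient steps per delivery. These calls could instead form one mini-batch.

**Corollary 3.** *Suppose that $\sum_{k\in\mathcal S_t}\ell_k\le\bar L/2$ in every round, and allow $\lambda$ adaptive oracle calls per delivery. Then the two bounds of Theorem 3 hold, with another absolute constant and with $\Psi$ computed from the variances $\sigma_k^2/\lambda$.*

*Proof.* See Appendix E. □

### C. Resource Block Allocation

In each round, a scheduler matches devices to $M$ RBs. It may use past outcomes and its own randomness, but not the gradients. Given the past and the matching, device $k$ succeeds on RB $m$ with probability $P_{k,m}$. In [1], this probability is set by fading and power control, and pairs that violate the energy or delay limits may be given probability zero. We assume that each device has an RB with $P_{k,m}>0$.

Consider the convex program

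$$\Phi^*=\min_{\boldsymbol Z\ge0}\ \Phi(T\bar{\boldsymbol s})\quad\text{s.t.}\quad\bar s_k=\sum\nolimits_mZ_{k,m}P_{k,m},\quad\sum\nolimits_mZ_{k,m}\le1,\quad\sum\nolimits_kZ_{k,m}\le1 .$$

Let $\boldsymbol Z^*,\bar{\boldsymbol s}^*$ solve it. The bipartite matching polytope is integral, so $\boldsymbol Z^*$ is the mean of a random matching.

**Corollary 4.** *(a) Every such scheduler has $\Psi\ge\min\{\bar LR^2,\Phi^*/32\}$ with probability at least $1/2$.*

*(b) Let $0<\delta\le1/e$ and $B=2\ln(KT/\delta)$, and suppose that $T\bar s_k^*\ge2B$ for all $k$. Independent matchings with mean $\boldsymbol Z^*$ give $\Psi\le8B^2\Phi^*$ with probability at least $1-\delta$.*

*Proof.* See Appendix E. □

With one RB, the term $X$ is minimized by time shares proportional to $(L_k/P_{k,1}^2)^{1/3}$. For positive $\sigma_k$, the term $Y$ is minimized by shares proportional to $\sigma_k/\sqrt{P_{k,1}}$. The best allocation therefore depends on the noise and on the horizon.

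## V. Conclusion

For smooth convex losses with stochastic gradients, the noise-adjusted AS-GS determines the high-dimensional minimax error of every fixed delivery pattern, up to logarithmic factors. Recycling with partial refresh attains this error causally. The constants in FL-PR are large and unoptimized, and the method has not been tested numerically. The exact logarithmic factors and the corresponding result for non-convex losses are not settled here.

## Appendix

### A. Proof of Lemma 2

By Minkowski's inequality, one update increases $r_k$ by at most $1/N$. A delivery replaces $r_k$ by $r_k\sqrt{1-\beta}$.

Suppose that $\nu_k>0$. By (7) and the inequality $\sqrt{1-x}\le(1+x/2)^{-1}$ on $[0,1]$, the age after a delivery is at most

$$\varphi(r_k)=\frac{r_k}{1+r_k/(2\nu_k)} .$$

The map $\varphi$ is increasing and 1-Lipschitz, and its $n$-th iterate is at most $2\nu_k/n$. Hence, after any interleaving of $j$ updates and $n\ge1$ deliveries, the age is at most $j/N+2\nu_k/n$. This also holds for $\nu_k=0$, where every delivery resets the age.

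Let update $i$ occur in round $t$. For each $s<t$ with $n_k(s,t)\ge1$, we obtain

$$r_k(i)\le y_t-y_s+1/N+2\nu_k/n_k(s,t).$$

Also $r_k(i)\le\theta_i\le y_t$. Thus $r_k(i)\le2\rho_{k,t}+1/N$. The claim follows from (3), $\bar L/N^2\le\mu$ and Minkowski's inequality. □

### B. Proof of Lemma 3

Fix $i<j$. Let $I_{H,j}=\{j+2-H,\dots,j+1\}$, and let $\boldsymbol m_H$ be the mean of $\boldsymbol z$ over this set. Its variance there is

$$U_{H,j}=\frac1H\sum_{l\in I_{H,j}}\|\boldsymbol z_l-\boldsymbol m_H\|^2=\frac1{H^2}\sum_{l<l',\ l,l'\in I_{H,j}}\|\boldsymbol z_l-\boldsymbol z_{l'}\|^2 .$$

We have $\boldsymbol m_1=\boldsymbol z_{j+1}$. The means of the two halves of $I_{H,j}$ are symmetric about $\boldsymbol m_H$, so $\|\boldsymbol m_H-\boldsymbol m_{H/2}\|^2\le U_{H,j}$.

Choose $H^*\in\mathcal H$ with $j-i<H^*\le2(j-i)$. Passing through $\boldsymbol m_{H^*}$ gives

$$\operatorname{osc}(i,j)\le\sqrt{(j-i)H^*U_{H^*,j}}+(j-i)\sum_{H\le H^*}\sqrt{U_{H,j}} .$$

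Since $(1+\sqrt2)^2\le6$, the Cauchy–Schwarz inequality yields

$$\operatorname{osc}(i,j)^2\le6J(j-i)^2\sum_{H\in\mathcal H,\ H\le2(j-i)}U_{H,j}. \tag{10}$$

Now fix $H$ and $l<l'$ with $l'-l<H$. The indices $j$ with $l,l'\in I_{H,j}$ form at most $H$ consecutive integers. Split them into at most four runs of diameter at most $H/4$.

If $j_0$ is the first index of a run, $j$ lies in that run, and $j-i\ge H/2$, then $i<j_0\le j$ and $j-i\le2(j_0-i)$. By hypothesis, the sum of $\omega_{i,j}(j-i)^2$ over such pairs is at most $4B$ per run. Therefore (10) gives

$$\sum_{i<j}\omega_{i,j}\operatorname{osc}(i,j)^2\le96JB\sum_{l<l'\le N+1}\ \sum_{H>l'-l}H^{-2}\|\boldsymbol z_l-\boldsymbol z_{l'}\|^2 .$$

Finally, $(1-1/H)^{H-1}\ge1/e$ implies $\sum_{H>j}H^{-2}\le e\,c_j$, and $96e<300$. □

### C. Proof of Theorem 1

*1) A flow through the samples.* Number the deliveries of each device before termination. Append a fictitious last delivery at $\boldsymbol x_N$, with an exact gradient and gain one. Write $\tilde{\boldsymbol g}_p=\boldsymbol g_p+\boldsymbol\xi_p$, where $\boldsymbol g_p$ is the exact gradient. The first delivery is computed at $\boldsymbol x_0$ and has gain one.

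For deliveries $p<q$ of device $k$, define an edge $e=(k,p,q)$ with weight

$$\pi_e=\beta_p\beta_q\prod\nolimits_{p<p'<q}(1-\beta_{p'}).$$

This is the cache weight that $q$ takes over from $p$. Let $i_e\le j_e$ be the model indices of $p$ and $q$, and put $\Delta_e=(j_e-i_e)/N$. These quantities are all deterministic.

The edges leaving a delivery $p$, other than the last, have total weight $\beta_p$. Those entering a delivery $q$, other than the first, have total weight $\beta_q$. At update $l$, the caches consist of the edges with $i_e<l\le j_e$. Thus Lemma 2 reads

$$\sum_{e:\ i_e<l\le j_e}\pi_e\ell_k(l-i_e)^2\le9\mu N^2, \tag{11}$$

and

$$\boldsymbol h_l=a_l\sum_{e:\ i_e<l\le j_e}\pi_e\tilde{\boldsymbol g}_p+\sum_{e:\ j_e=l-1}\pi_e(A_{j_e}-A_{i_e})(\tilde{\boldsymbol g}_q-\tilde{\boldsymbol g}_p). \tag{12}$$

For the analysis, define $\boldsymbol h_{N+1}$ by the second sum in (12), and $\boldsymbol z_{N+1}$ by (6).

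*2) Error decomposition.* Put

$$\boldsymbol V_e=\sum_{l=i_e+1}^{j_e}a_l(\boldsymbol z_l-\boldsymbol w^*),\qquad\boldsymbol d_e=\sum_{l=i_e+1}^{j_e}a_l(\boldsymbol z_l-\boldsymbol z_{j_e+1}).$$

Write $i=i_e$ and $j=j_e$. Convexity and smoothness give

$$f_k(\boldsymbol x_j)-f_k(\boldsymbol x_i)\le\langle\boldsymbol g_q,\boldsymbol x_j-\boldsymbol x_i\rangle-\frac{\|\boldsymbol g_q-\boldsymbol g_p\|^2}{2\ell_k},\qquad f_k(\boldsymbol x_j)-f_k(\boldsymbol w^*)\le\langle\boldsymbol g_q,\boldsymbol x_j-\boldsymbol w^*\rangle .$$

Multiply these by $A_i$ and $A_j-A_i$, respectively, and sum over the edges with weights $\pi_e$. The left sides telescope. Since $A_0=0$ and $A_N=1$,

$$F(\boldsymbol x_N)-F(\boldsymbol w^*)\le\sum_e\pi_e\Big[\langle\boldsymbol g_q,\boldsymbol V_e\rangle-\frac{A_{i_e}}{2\ell_k}\|\boldsymbol g_q-\boldsymbol g_p\|^2\Big]. \tag{13}$$

By (12) and the identity $(A_j-A_i)(\boldsymbol z_{j+1}-\boldsymbol w^*)=\boldsymbol V_e-\boldsymbol d_e$,

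$$\sum_{l=1}^{N+1}\langle\boldsymbol h_l,\boldsymbol z_l-\boldsymbol w^*\rangle=\sum_e\pi_e\big[\langle\tilde{\boldsymbol g}_q,\boldsymbol V_e\rangle-\langle\tilde{\boldsymbol g}_q-\tilde{\boldsymbol g}_p,\boldsymbol d_e\rangle\big]. \tag{14}$$

The point $\boldsymbol z_l$ minimizes $\langle\boldsymbol h_l,\boldsymbol z\rangle+\frac\gamma2\sum_jc_j\|\boldsymbol z-\boldsymbol z_{l-j}\|^2$ over the ball. Hence

$$\langle\boldsymbol h_l,\boldsymbol z_l-\boldsymbol w^*\rangle\le\frac\gamma2\sum_jc_j\big(\|\boldsymbol w^*-\boldsymbol z_{l-j}\|^2-\|\boldsymbol w^*-\boldsymbol z_l\|^2-\|\boldsymbol z_l-\boldsymbol z_{l-j}\|^2\big).$$

For each $j$, the first two terms sum over $l$ to at most $jR^2$. Also $\sum_jjc_j=J$. Combining this with (13) and (14) gives

$$F(\boldsymbol x_N)-F(\boldsymbol w^*)\le\frac\gamma2\big(JR^2-\mathcal D(\boldsymbol z)\big)+E_1+E_2-\sum_e\pi_e\langle\boldsymbol\xi_q,\boldsymbol V_e\rangle, \tag{15}$$

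where

$$E_1=\sum_e\pi_e\Big[\langle\boldsymbol g_q-\boldsymbol g_p,\boldsymbol d_e\rangle-\frac{A_{i_e}}{2\ell_k}\|\boldsymbol g_q-\boldsymbol g_p\|^2\Big],\qquad E_2=\sum_e\pi_e\langle\boldsymbol\xi_q-\boldsymbol\xi_p,\boldsymbol d_e\rangle .$$

The last sum in (15) has mean zero, because $\boldsymbol V_e$ is determined before sample $q$ is drawn.

*3) The staleness term.* Edges with $i=j$ contribute nothing to $E_1$. Suppose that $i<j\le2i$. Young's inequality and $\|\boldsymbol d_e\|\le2jN^{-2}\operatorname{osc}(i,j)$ bound the bracket by

$$\frac{\ell_k\|\boldsymbol d_e\|^2}{2A_i}\le\frac{8\ell_k}{N^2}\operatorname{osc}(i,j)^2 .$$

By (11) and Lemma 3, these edges contribute at most $21600J\mu\mathcal D\le\gamma\mathcal D/4$.

If $j>2i$, the bracket is at most $4\ell_kR^2A_j$, since all iterates lie in the ball. Moreover,

$$\sum_{l=i+1}^j\frac{(l-i)^2}{l}\ge\frac{(j-i)^3}{3j}\ge\frac{j^2}{24}.$$

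By (11) and $\sum_{l\le N}1/l\le J$, these edges contribute at most $864J\varepsilon$. Hence

$$E_1\le\gamma\mathcal D/4+864J\varepsilon. \tag{16}$$

*4) The noise term.* The vector $\boldsymbol d_e$ depends on the noise, so $E_2$ need not have mean zero. We maximize over all trajectories before taking expectations.

Let $\alpha=(k,p)$ range over the real samples, and let $b_\alpha$ be the sum of $\pi_e\Delta_e$ over the edges entering or leaving $\alpha$. We can write

$$E_2=\sum_\alpha\Big\langle\boldsymbol\xi_\alpha,\sum_l\kappa_{\alpha,l}\boldsymbol z_l\Big\rangle$$

with deterministic vectors $\boldsymbol\kappa_\alpha\in\mathbb R^{N+1}$. Lemma 3 for a single pair, together with $a_l\le2/N$, gives $\|\boldsymbol d_e\|\le2\Delta_e\sqrt{300J\mathcal D(\boldsymbol z)}$ for every sequence $\boldsymbol z$.

Let $\boldsymbol M$ be the positive definite matrix of the form $\mathcal D$ on scalar sequences. The preceding bound implies $\boldsymbol\kappa_\alpha^{\top}\boldsymbol M^{-1}\boldsymbol\kappa_\alpha\le1200Jb_\alpha^2$. Completing the square yields

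$$E_2-\frac\gamma4\mathcal D\le\frac1\gamma\sum_{\alpha,\alpha'}\boldsymbol\kappa_\alpha^{\top}\boldsymbol M^{-1}\boldsymbol\kappa_{\alpha'}\langle\boldsymbol\xi_\alpha,\boldsymbol\xi_{\alpha'}\rangle .$$

Distinct noise vectors are uncorrelated, so

$$\mathbb E\Big[E_2-\frac\gamma4\mathcal D\Big]\le\frac{1200J}{\gamma}\sum_{k,p}v_kb_{k,p}^2. \tag{17}$$

*5) The total variance.* Let $r$ be the cache age just before delivery $p$. By (7), either $\nu_k\beta_p\le r$ or $\beta_p=1/p$.

Consider the first case. Let $\Gamma_{k,p}$ be the sum of $\pi_e\Delta_e^3$ over the edges incident to $(k,p)$. The entering edges satisfy $\sum\pi_e\Delta_e^2=\beta_pr^2$. Hölder's inequality gives

$$r\le(\Gamma_{k,p}/\beta_p)^{1/3},\qquad b_{k,p}\le2\beta_p^{2/3}\Gamma_{k,p}^{1/3}.$$

Therefore $\nu_kb_{k,p}^2\le4\Gamma_{k,p}$. Summing (11) over $l$ gives $\sum_e\pi_e\ell_k\Delta_e^3\le27\mu$. Each edge has two ends and $v_k=\varepsilon\ell_k\nu_k$, so these deliveries contribute at most $216\varepsilon\mu$ to the sum in (17).

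Consider the second case, and put $Q_k=n_k(0,t_0)$. Every gain $\beta_q$ is at least $1/q$, so sample $p$ has weight at most $1/q$ after $q\ge p$ deliveries. Every update occurs after at least $Q_k$ deliveries. The leaving edges therefore contribute at most $1/\max\{p,Q_k\}$ to $b_{k,p}$. The entering edges contribute zero if $p\le Q_k$, and at most $1/p$ otherwise. By (1), these deliveries contribute at most

$$\sum_kv_k\sum_p\frac4{\max\{p,Q_k\}^2}\le8\sum_k\frac{v_k}{Q_k}\le8\varepsilon\mu .$$

The right side of (17) is thus at most $3\varepsilon$. By (15) and (16), the expected error is at most $(5\cdot10^4J^2+864J+3)\varepsilon$. □

### D. Proof of Theorem 2

*1) Windows with little information.* Let $t_0\le t\le T$. By Lemma 1, $\sum_k\ell_k\rho_{k,t}^2=\mu$. Devices with $\rho_{k,t}<2^{-J-1}$ contribute at most $\mu/4$. The others fall into $J+1$ classes $\rho_{k,t}\in[\Delta,2\Delta)$, where $\Delta\in\{2^{-1},\dots,2^{-J-1}\}$. Writing $\ell(\mathcal U)=\sum_{k\in\mathcal U}\ell_k$, some class $\mathcal U$ satisfies

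$$\Delta^2\ell(\mathcal U)\ge\frac{3\mu}{16(J+1)}\ge\frac{\mu}{12J}.$$

Let $s$ be the first index with $y_s>y_t-\Delta/2$. Since $\Delta\le y_t$, we have $1\le s\le t$. By (2), $n_k(s,t)\le2\nu_k/\Delta$ for all $k\in\mathcal U$. Also $y_t-y_{s-1}\ge\Delta/2$.

Start from $t=T$, and repeatedly replace $t$ by $s-1$ until $t<t_0$. This gives times $T_0<\dots<T_W=T$, with $T_0<t_0$ and $W\ge0$. It also gives pairs $(\Delta_j,\mathcal U_j)$, $1\le j\le W$, such that

$$\sum_j\Delta_j\le2,\qquad\Delta_j^2\ell(\mathcal U_j)\ge\frac\mu{12J},\qquad n_k(T_{j-1}+1,T_j)\le\frac{2\nu_k}{\Delta_j}\quad(k\in\mathcal U_j). \tag{18}$$

In particular, $W\le2^{J+2}$.

*2) The losses.* Let $D=WJ$. Group $j$ consists of the indices $(j-1)J<i\le jJ$, for which we set $\delta_i=\Delta_j/J$. Set $\delta_0=\delta_{D+1}=1$. For orthonormal vectors $\boldsymbol u_0,\dots,\boldsymbol u_D$, put

$$\psi_i(\boldsymbol w)=\frac{12\langle\boldsymbol u_i,\boldsymbol w\rangle}{R\sqrt{\delta_i+\delta_{i+1}}}\quad(0\le i\le D),\qquad\psi_{D+1}=0 .$$

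Let $\chi(x)=\int_0^x\min\{(u-\frac12)_+,1\}\,du$. Define the links

$$\phi_0=-\psi_0,\qquad\phi_i=\delta_i\,\chi(x_i),\qquad x_i=\frac{\psi_{i-1}-\psi_i}{\delta_i}\quad(1\le i\le D+1).$$

Set $\eta=\varepsilon/(7000J^3)$ and $f_k=\eta\sum_i\omega_{k,i}\phi_i$. The shares $\omega_{k,i}$ sum to one over $k$, and are chosen as follows.

- In group $j$, $\omega_{k,i}=\ell_k/\ell(\mathcal U_j)$ for $k\in\mathcal U_j$, and $\omega_{k,i}=0$ otherwise.
- For the last link, $\omega_{k,D+1}=\ell_k/\bar L$.
- If some device has $n_k(0,T_0)=0$, one such device holds all of link 0. Otherwise $V=\sum_kv_k/n_k(0,T_0)$ exceeds $\varepsilon\mu$, and $\omega_{k,0}=v_k/(n_k(0,T_0)V)$.

Each $\phi_i$ is convex and $288/(R^2\delta_i^2)$-smooth, and $\|\nabla\phi_i\|^2\le288/(R^2\delta_i)$. Links of equal parity act on orthogonal subspaces. By (18) and $\varepsilon\le\bar LR^2$, the smoothness constant of $f_k$ is therefore at most

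$$\max_{i\ge1}\frac{576\,\eta\,\omega_{k,i}}{R^2\delta_i^2}\le\frac{6912J^3\eta}{\varepsilon}\,\ell_k\le\ell_k .$$

Since $\psi_0=\sum_{i\ge1}\delta_ix_i$, we have $F=\eta\sum_{i=1}^{D+1}\delta_i(\chi(x_i)-x_i)$. The function $\chi(x)-x$ attains its minimum $-1$ at $x=3/2$, and is at least $-1/2$ for $x\le1/2$.

Taking all $x_i=3/2$ gives a minimizer in the span of the $\boldsymbol u_i$, with $0\le\psi_i\le9/2$. Since $\sum_{i=0}^D(\delta_i+\delta_{i+1})\le6$, its norm is at most $R$. So Assumption 1 holds, and

$$\psi_D(\boldsymbol w)\le1/2\quad\Longrightarrow\quad F(\boldsymbol w)-F(\boldsymbol w^*)\ge\eta/2. \tag{19}$$

*3) The noise.* Let $\tau=\min_i\delta_i/4$. Let $i(\boldsymbol w)$ be one plus the largest index with $|\psi_i(\boldsymbol w)|>\tau$, or zero if there is none. Links beyond $i(\boldsymbol w)$ have zero gradient at $\boldsymbol w$. Put

$$q_{k,i}=\min\Big\{1,\frac{288\eta^2\omega_{k,i}^2}{R^2\delta_iv_k}\Big\},$$

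with $q_{k,i}=0$ if $\omega_{k,i}=0$, and $q_{k,i}=1$ if $v_k=0<\omega_{k,i}$.

Let the coins $\zeta_{k,t}$ be independent and uniform on $[0,1)$. With $i=i(\boldsymbol w)$, device $k$ returns

$$\eta\sum_{i'<i}\omega_{k,i'}\nabla\phi_{i'}(\boldsymbol w)+\frac{\mathbb 1(\zeta_{k,t}<q_{k,i})}{q_{k,i}}\,\eta\,\omega_{k,i}\nabla\phi_i(\boldsymbol w). \tag{20}$$

The last term is omitted if $q_{k,i}=0$. This sample is unbiased and has variance at most $v_k$.

*4) Progress along the chain.* Define a counter that depends only on the coins. Let $I_0=0$. Let $I_{t+1}=I_t+1$ if $I_t\le D$ and some $k\in\mathcal S_t$ has $\zeta_{k,t}<q_{k,I_t}$. Otherwise let $I_{t+1}=I_t$.

If link 0 belongs to a device with no delivery before $T_0$, then $I_{T_0}=0$. Otherwise,

$$\Pr(I_{T_0}>0)\le\sum_kn_k(0,T_0)q_{k,0}\le\frac{288\eta^2}{R^2V}\le\frac{288\eta^2}{\varepsilon^2}<10^{-5}.$$

For $i$ in group $j$, the probability $q_{k,i}$ does not depend on $i$, and (18) gives

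$$\sum_kn_k(T_{j-1}+1,T_j)\,q_{k,i}\le\frac{576J\eta^2}{\varepsilon R^2\Delta_j^2\ell(\mathcal U_j)}\le\frac1{7000}.$$

Devices of $\mathcal U_j$ with $v_k=0$ contribute nothing here, because their count is zero.

Suppose that $I_{T_{j-1}}\le(j-1)J$ and $I_{T_j}>jJ$. Then at least $J$ of the coins counted in this sum fell below their thresholds. This has probability at most $7000^{-J}$. A union bound gives

$$\Pr(I_T>D)\le10^{-5}+2^{J+2}\,7000^{-J}<0.01 .$$

*5) Hidden directions.* Draw $(\boldsymbol u_i)$ as a uniformly random orthonormal frame. Condition on the coins and on the random seed of the algorithm. Consider a simulated run in which, in round $t$, the index $i(\boldsymbol w)$ in (20) is computed using only indices below $I_t$.

The simulated responses in round $t$ involve only the vectors $\boldsymbol u_i$ with $i<I_{t+1}$. By induction, a simulated query $\boldsymbol w$ in round $t$ is a function of the vectors with $i<I_t$. The same holds for the output, with $t=T$.

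Each remaining $\boldsymbol u_i$ is conditionally uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle\boldsymbol u_i,\boldsymbol w\rangle^2\le R'^2/(d-D)$.

There are at most $KT+1$ queries and outputs. For large $d$, Markov's inequality and a union bound show that, with probability at least $0.9$, all of them satisfy $|\psi_i(\boldsymbol w)|\le\tau$ for every $i\ge I_t$. On this event, the simulated and real runs coincide.

With probability at least $0.89$, the real output therefore satisfies the condition in (19). Its expected error is at least $\eta/3$. Some fixed frame attains this bound. □

### E. Proofs of the Corollaries

*Corollary 1.* Take an $\varepsilon$-admissible clock with $y_T=1$. Condition (1) gives $\varepsilon\ge Y(\boldsymbol n)$.

The first delivery of device $k$ occurs at clock value zero, so its deliveries cut $[0,1]$ into $n_k$ gaps. Moreover, $\rho_{k,t}$ is at least the clock time since its last delivery. Therefore

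$$\sum_t(y_t-y_{t-1})\rho_{k,t}^2\ge\frac13\sum_{\text{gaps}}(\text{length})^3\ge\frac1{3n_k^2}.$$

By (3), $\varepsilon\ge X(\boldsymbol n)/3$. The two bounds give the first claim.

For the second, put $x_k=\tau_k/T$ and evaluate $X,Y$ at the counts $1/x_k$. Take $\varepsilon=8(X+Y)$ and $y_t=(2t/T-1)_+$. For $t>T/2$, we have $n_k(0,t)\ge\max\{1,1/(4x_k)\}$, so the warm-up is over.

For every integer $m\ge1$, we have $\rho_{k,t}\le2mx_k+\nu_k/m$. To see this, look back $m\tau_k$ rounds, or use $\rho_{k,t}\le y_t$ if $t<m\tau_k$. Choosing $m=\max\{1,\lceil\sqrt{\nu_k/(2x_k)}\rceil\}$ gives $\rho_{k,t}^2\le8x_k^2+16\nu_kx_k$. Hence

$$R^2\sum_k\ell_k\rho_{k,t}^2\le8X+16Y^2/\varepsilon\le\varepsilon,$$

which proves (9). □

*Corollary 2.* For $\sigma=0$, let the clock rise linearly over the last $n'$ rounds.

In general, take an admissible clock with $y_T=1$ and $\varepsilon\le LR^2/32$. By (3), every $\rho_{k,t}$ is at most $\bar\rho=\sqrt{2\mu/L}\le1/4$. Since $t_0>n$, we have $y_{2n}=\rho_{1,2n}\le\bar\rho$.

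Whenever $y_t>2\bar\rho$, definition (2) supplies an $s$ with $2n<s<t$, $y_t-y_s\le\bar\rho$ and $t-s\ge\nu_1/\bar\rho$. Starting from $T$, this step can be repeated at least $(1-2\bar\rho)/\bar\rho\ge1/(2\bar\rho)$ times. Thus

$$n'\ge\frac{\nu_1}{2\bar\rho^2}=\frac{\sigma^2R^2}{8\varepsilon^2}.\qquad\square$$

*Corollary 3.* The upper bound follows by mini-batching. For the lower bound, split each round into $\lambda$ sub-rounds with the same delivery set. Every algorithm under consideration can be simulated on this pattern. Let $\Psi'$ be its value of (4) for the variances $\sigma_k^2$. By Theorem 3, it suffices to prove $\Psi\le6\Psi'$.

Let $y'$ be an $\varepsilon$-admissible clock for the split pattern that reaches one, and set $y_t=y'_{\lambda t}$. The two warm-up conditions agree at these times.

Devices outside $\mathcal S_s$ have $\rho'_{k,\lambda(s+1)}\ge y_{s+1}-y_s$. They carry at least half of $\bar L$, so $y_{s+1}-y_s\le\sqrt{2\mu/\bar L}$.

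Extending a look-back window to the start of its round therefore gives $\rho_{k,t}\le\rho'_{k,\lambda t}+\sqrt{2\mu/\bar L}$. Hence $\sum_k\ell_k\rho_{k,t}^2\le(1+\sqrt2)^2\mu\le6\mu$, and $y$ is $6\varepsilon$-admissible. □

*Corollary 4.* Averaging the matchings of a scheduler shows that $\mathbb E\boldsymbol n=T\bar{\boldsymbol s}$ for a feasible $\bar{\boldsymbol s}$. So one of $X(\mathbb E\boldsymbol n)$ and $Y(\mathbb E\boldsymbol n)$ is at least $\Phi^*/2$.

The functions $X^{-1/2}$ and $Y^{-2}$ (when $Y\not\equiv0$) are concave, being multiples of weighted power means of orders $-2$ and $-1$. Apply Jensen's and Markov's inequalities to the relevant one. This gives $\Phi(\boldsymbol n)\ge\Phi^*/8$ with probability at least $1/2$. Corollary 1 then proves (a).

For (b), let $\tau_k=\lceil B/(2\bar s_k^*)\rceil\le B/\bar s_k^*\le T/2$. A given window of $\tau_k$ rounds misses device $k$ with probability at most $e^{-B/2}=\delta/(KT)$. A union bound and (9) complete the proof. □

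## References

[1] Z. Chen, W. Yi, Y. Liu, and A. Nallanathan, "Robust federated learning for unreliable and resource-limited wireless networks," *IEEE Trans. Wireless Commun.*, 2024.

[2] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, 2007.

[3] M. Schmidt, N. Le Roux, and F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, 2017.

[4] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[5] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171, 2024.

[6] F. Zhu, R. W. Heath Jr., and A. Mitra, "A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms," arXiv:2602.05304, 2026.

[7] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

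[8] G. Lan and Y. Zhou, "Random gradient extrapolation for distributed and stochastic optimization," *SIAM J. Optim.*, 2018.

[9] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[10] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

[11] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[12] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[13] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," in *Proc. ICLR*, 2025.

[14] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

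[15] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[16] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proc. ICML*, 2019.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.
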